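# Routing in Mixture-of-Experts Provably Saves as Much Computation as It Compresses the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-of-experts (MoE) lowers the cost of a neural network by passing each patch (or token) through only part of the weights. How large this saving can be at a fixed accuracy has been understood only for special data models and architectures. We determine it for every data distribution, over all routing architectures and training algorithms, when the dense counterpart is a wide two-layer ReLU network with Gaussian weights. If the routing decisions have entropy $R$, the smallest fraction of the dense model that must stay active is $D_\mu(R)$, Shannon's distortion-rate function of the patch distribution $\mu$. This holds up to polylogarithmic factors and a polylogarithmic shift of $R$, down to an explicit floor set by the width and the accuracy. A single top-1 MoE layer whose router never sees a label attains the optimum. In particular, $N$ experts save a factor of about $N^{1/k}$ on a $k$-dimensional sphere. For isotropic $d$-dimensional data we prove a bound without logarithms that also covers deep residual counterparts: routing saves at most a constant factor unless its entropy is of order $d$.

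## 1. Introduction

The cost of a dense network grows with its size, because every weight is applied to every input. Mixture-of-experts avoids this by letting routers choose which weights to apply (Shazeer et al., 2017; Fedus et al., 2022). In patch-level MoE (pMoE) the choice is made for each patch of an image, and such models match the accuracy of dense ones with much less computation (Riquelme et al., 2021; Zhou et al., 2022).

Chowdhury et al. (2023) asked how much computation pMoE saves over its single-expert counterpart at the same generalization guarantee. For data made of tightly clustered patterns, they obtained a gain polynomial in $n/l$, where an input has $n$ patches and an expert receives $l$ of them. As they point out, this gain is a ratio of two sufficient conditions. Later work found other data models in which routing helps (Wang & E, 2025; Boix-Adserà, 2025). In the opposite direction, Boix-Adserà (2025) showed that on Gaussian data, a hard-gated MoE layer with few expert configurations needs $d/2$ active neurons to approximate the identity. These results do not say which property of the data decides the saving, or whether a better router could save more. We therefore study the following question:

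> *Given the data distribution, what is the largest saving that any routed model can achieve over a dense network at the same test accuracy?*

We take the dense network to be a two-layer convolutional block with Gaussian weights. The competing model may have any depth, any routers, any experts and any total size, and it may be trained on unlimited data. We charge it only for the trained parameters that it reads on a patch. Our main results are the following.

**1. A characterization of the saving for every data distribution.** With routing entropy $R$, the optimal active fraction is the mean distance to which a patch can be reconstructed from $R$ nats, up to logarithmic terms (Theorems 4.2 and 4.3). To our knowledge, this is the first matching pair of bounds that restricts neither the data nor the routing architecture.

**2. Optimal scaling laws.** The saving is $N^{1/k}$ for $N$ experts on a $k$-dimensional sphere. It is a power of $R$ for data with a power-law spectrum, and it is $n/l$ when $l$ of the $n$ patches are high-dimensional and the others are clustered (Table 1).

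**3. A constant-factor limit for deep networks.** On isotropic data, a model with routing entropy at most $cd$ must read a constant number of bits per weight of a dense residual network, even to reach a small constant error (Theorem 4.6).

## 2. Related Works

**Mixture-of-Experts.** Chen et al. (2022) and Chowdhury et al. (2023) analyze gradient training on clustered data. Ghosh et al. (2026) show that sparse routing does not reduce worst-case sample complexity. Baykal et al. (2022), Kratsios et al. (2024), Wang & E (2025) and Mayaki (2026) construct MoE approximations of smooth functions. Boix-Adserà & Rigollet (2025) separate MoE layers of different granularity, and Jelassi et al. (2025) bound the embedding width needed for graph problems. Empirical scaling laws are given by Clark et al. (2022) and Krajewski et al. (2024).

The closest work is Boix-Adserà (2025), who asks when a dense layer can be replaced by an MoE and finds that the input distribution is decisive. The lower bound there uses the fact that fewer than $d$ neurons see only a projection of the input, so it stops at $d$ active neurons. Ours grow with the size of the dense network, and they count bits instead of neurons. Khalesi & Deylam Salehi (2026) treat the gate as a finite-rate channel in order to bound the generalization error. Their distortion is a prediction loss, whereas ours is a property of the unlabeled data.

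**Lower bounds and random features.** Viewing memory access as a conversation between a query and a database is due to Miltersen et al. (1998), and Lemma A.1 is a standard argument of information complexity (Bar-Yossef et al., 2004). Our construction follows the idea of hyperplane cuttings (Chazelle, 1993), and Zhang et al. (2022) convert dense layers into MoE layers in practice. Our use of isoperimetry is in the spirit of Bubeck & Sellke (2021). The main new tool is a trace-norm bound for the random Fourier features of Rahimi & Recht (2007), which holds for all point sets simultaneously with a nearly linear number of features (Lemma E.2).

## 3. Problem Formulation

An input consists of $n$ patches, each a unit vector in $\mathbb R^d$. We write $x$ for the patch at a uniformly random position, $\mu$ for its law, and $\xi$ for the rest of the input. The dense width is $m\ge d\ge2$. Logarithms are natural and $\lambda=\log m$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\tilde O,\tilde\Theta$ hide powers of $\lambda$.

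### 3.1 Neural Network Models

**(I) Dense counterpart.** Let $W\in\mathbb R^{m\times d}$ and $V\in\mathbb R^{d\times m}$ have independent $\mathcal N(0,1)$ entries. Write $w_i$ for the rows of $W$ and $v_i$ for the columns of $V$. The dense block maps each patch to

$$F(x)=\frac{1}{\sqrt d}V\phi(x),\qquad \phi(x)=\frac1{\sqrt m}\mathrm{ReLU}(Wx).\tag{1}$$

It applies $2md$ weights to every patch, and $\mathbb E\|F(x)\|^2=1/2$. This is the two-layer CNN of Chowdhury et al. (2023), taken before pooling and with $d$ output channels. It is also the feed-forward block of a transformer.

**(II) Routed models.** The following definition covers conditional computation in general.

**Definition 3.1.** A *routed model* consists of a program and a finite bit string $\theta$, which holds the trained parameters. The program receives $(x,\xi)$ and a random seed $\omega$. It reads bits of $\theta$ one at a time, and then stops and outputs $\hat F\in\mathbb R^d$. Each address, the decision to stop, and the output are arbitrary functions of $(x,\xi,\omega)$ and the bits read so far. The *route* is the list of addresses. The *transcript* $\tau$ is the route together with the bits read. We write $T=(\omega,\tau)$.

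### 3.2 Training Algorithms and Cost

Training is unrestricted: $\theta$ may be any random function of $(\omega,V)$. The seed is independent of $V$ and contains $W$. Thus the hidden weights of the dense network are given to the program for free, which only strengthens the lower bounds. The test input $(x,\xi)$ is independent of $(\omega,V,\theta)$. We measure three quantities:

- The *active size* $A$ is the expected number of bits read.
- The *routing entropy* is $R=H(\text{route}\mid\omega,\theta)$.
- The model has *error at most* $\epsilon\in(0,1)$ if $\mathbb E\|\hat F-F(x)\|^2\le\epsilon^2$.

A network that applies $P$ weights of $b$ bits each to a patch has $A\le bP$. A lower bound on $A$ is therefore a lower bound on the multiplications in its forward pass.

A dense model has $R=0$. A patchwise network with $L$ layers, each choosing $s$ of $N$ experts, has $R\le Ls\log N$. A pMoE layer in which each of $N$ experts chooses $l$ patches has $R\le N(l/n)\log(en/l)$. Real-valued gates and shared experts add nothing to $R$.

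The *optimal active fraction* $a^*(R,\epsilon)$ is the infimum of $A/(md)$ over routed models with routing entropy at most $R$ and error at most $\epsilon$.

## 4. Theoretical Results

### 4.1 Key Findings At-a-glance

**(I) A router saves computation only by compressing the patch.** If a model keeps a fraction $a$ of the dense network active, then its transcript and $O(\lambda^2)$ further nats locate the patch to within about $a$.

**(II) Clustering is an optimal router.** At a given routing entropy, depth, fine-grained experts and joint training improve on one label-free top-1 layer by logarithmic terms only.

**(III) Isotropic data leave almost nothing to save.** Each further halving of the active size costs about $d$ routing bits.

### 4.2 Data Model Assumptions and Rationale

We make no assumption on $\mu$ or on the dependence between patches. The data enter only through the distortion-rate function (Shannon, 1959),

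$$D_\mu(R)=\inf\{\mathbb E\|x-\hat x\|:\ x\sim\mu,\ I(x;\hat x)\le R\}.\tag{2}$$

It is nonincreasing and at most $1$.

**The rationale of this quantity.** Suppose the route confines a patch to a ball of radius $t$. A random neuron changes sign between the center and the patch with probability about $t$. The neurons far from changing sign act linearly and can be merged into one $d\times d$ matrix. An expert of width about $tm+d$ then suffices. The difficulty is to show that no other kind of region, and no other kind of expert, does better.

### 4.3 Main Theoretical Results

#### 4.3.1 Optimal Saving for Every Data Distribution

Lemma 4.1 gives a property that the routes of every accurate model must have. Theorem 4.2 turns it into a lower bound, and Theorem 4.3 gives the matching construction.

**Lemma 4.1 (Low-rank property of routes).** *For every routed model with active size $A$ and error at most $\epsilon$, there are subspaces $U_T\subseteq\mathbb R^m$, determined by $T$, such that*

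$$\mathbb E\dim U_T\le5(A/d+1),\qquad \mathbb E\,\mathrm{dist}(\phi(x),U_T)^2\le5\epsilon^2 .$$

**Theorem 4.2 (Lower bound for all routed models).** *For every $\mu$, every routed model with active size $A$, routing entropy $R$ and error at most $\epsilon$ satisfies*

$$D_\mu(R+3\lambda^2)\ \le\ C\lambda^{16}\Big(\frac A{md}+\frac dm+\epsilon^{2/3}\Big).$$

**Theorem 4.3 (One top-1 layer suffices).** *For every $\mu$, $R\ge0$ and $\epsilon\in(0,1)$, there is a top-1 MoE layer with two-layer ReLU experts, routing entropy at most $R+C\lambda$, error at most $\epsilon$, and*

$$\frac A{md}\le C\log^{3/2}(m/\epsilon)\Big(D_\mu(R)+\frac dm\Big).$$

*Its router is independent of $(W,V)$, and $A$ counts both layers of the experts.*

The router in Theorem 4.3 is a randomized vector quantizer for $\mu$. It belongs to the program, so its cost is not included in $A$. In the examples below, the router only rounds coordinates or compares the patch with $p$ patterns.

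**Corollary 4.4.** *Let $\epsilon\ge m^{-20}$, $R\ge C\lambda$ and $D_\mu(R+3\lambda^2)\ge C\lambda^{16}(d/m+\epsilon^{2/3})$. Then*

$$c\lambda^{-16}D_\mu(R+3\lambda^2)\ \le\ a^*(R,\epsilon)\ \le\ C\lambda^{3/2}D_\mu(R-C\lambda).$$

This is immediate from the two theorems. We have not optimized the powers of $\lambda$. However, in Theorem 4.2 the exponent $2/3$ cannot be increased, and a shift of $R$ of order $\lambda$ is necessary (Appendix H).

**Table 1.** Optimal active fraction. Each row holds when $\epsilon\ge m^{-20}$ and the last entry is at least $C\lambda^{16}(d/m+\epsilon^{2/3})$. Constants in the second row depend on $\alpha$. Details are in Appendix H.

| Patch distribution | Range | $a^*(R,\epsilon)$, up to powers of $\lambda$ |
|---|---|---|
| Uniform on a $k$-dimensional great sphere | $k\ge\lambda^2$ or $\epsilon\le m^{-12}$ | $e^{-R/k}$ |
| Coordinate $i$ has scale $i^{-\alpha}$, with $\alpha>1/2$ | $\lambda^2\le R\le d-1$ | $R^{1/2-\alpha}$ |
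| A fraction $l/n$ is isotropic, and the rest lie near $p$ patterns | $\max\{\lambda^2,\log(p+1)\}\le R\le ld/n$ | $l/n$ |

The last row keeps the clustered background of Chowdhury et al. (2023) and lets the informative patches vary freely. Routing the background to small experts then saves a factor of about $n/l$ per forward pass, and no router in this range saves more.

#### 4.3.2 Few Experts and Deep Networks

Corollary 4.4 is uninformative in two regimes of interest. The first is low-dimensional data, where the shift $3\lambda^2$ matters. The next theorem removes the shift there, at high accuracy.

**Theorem 4.5 (Few experts).** *Let $\mu$ be uniform on a great sphere of dimension $k$, where $1\le k<d$. Every routed model with error at most $m^{-12}$ satisfies*

$$\frac A{md}\ge\frac{c\,e^{-R/k}}{\lambda}-\frac{Ck}m .$$

The second regime is $m=O(d)$, where dense models gain size through depth. Let $M=Lm$ and consider the residual network

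$$h_0(x)=x,\qquad h_j=h_{j-1}+\frac1{\sqrt{dM}}V_j\,\mathrm{ReLU}(W_jh_{j-1}),\qquad F=h_L,\tag{3}$$

where the $(W_j,V_j)$ are independent copies of $(W,V)$. It has $2Md$ weights. Section 3.2 applies with $W=(W_j)_j$ and $V=(V_j)_j$.

**Theorem 4.6 (Deep networks on isotropic data).** *For every $a\ge1$ there is $c_a>0$ with the following property. Let $d\ge1/c_a$, $m\ge d$ and $M\le d^a$, and let $\mu$ be uniform on $S^{d-1}$. Every routed model for (3) with error at most $c_a$ and routing entropy $R\le c_ad$ has*

$$A\ge c_aMd .$$

Here $R$ is the entropy of the whole route through the competing model. The total number of its parameters plays no role.

## 5. Conclusion

For a generic wide dense layer, the computation that routing can save is determined by the distortion-rate function of the data, and a clustering router attains it. The lower bounds hold for every architecture and every training algorithm.

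Three questions remain open. Trained dense networks may have structure that Gaussian ones lack, and may then allow larger savings. Our optimal layer can have $e^R$ or more experts, and we do not know whether a deep MoE of polynomial size, trained by gradient descent, can match it. Finally, for deep dense counterparts we have treated only isotropic data.

---

## A. Preliminaries

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms, and $\circ$ is the entrywise product. For random vectors, $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. We use the following known facts. See Ledoux (2001) for (P2) and (P3).

**(P1)** $\mathrm{KL}(\nu\|\pi)\ge\mathbb E_\nu f-\log\mathbb E_\pi e^f$. In particular, $\mathrm{KL}(\nu\|\pi)\ge\nu(S)\log(1/\pi(S))-\log2$ for every set $S$. Also, if $\nu$ has mean $\bar v$, then $\mathrm{KL}(\nu\|\mathcal N(0,I))\ge\|\bar v\|^2/2$.

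**(P2)** A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u\Lambda$ with probability at most $e^{-u^2/2}$.

**(P3)** Let $\mu$ be uniform on $S^{d-1}$ with $d\ge3$. The $s$-neighborhood of a set of measure at least $1/2$ has measure at least $1-Ce^{-cds^2}$. Moreover, any law $\nu$ has a coupling $(x,y)$ with $\mu$ such that $\mathbb E\|x-y\|^2\le2\,\mathrm{KL}(\nu\|\mu)/(d-2)$ (Otto & Villani, 2000).

**(P4)** Any pair $(x,y)$ with mutual information $I<\infty$ can be realized with $y$ a function of $x$ and an independent seed $\omega_0$, in such a way that $H(y\mid\omega_0)\le I+\log(I+1)+C$ (Li & El Gamal, 2018).

**(P5)** Consider a class of sets with growth function $\mathcal G$, and let $P_m$ be the empirical measure of $m$ samples from $P$. The probability that some set $S$ in the class has $P(S)-P_m(S)>u\sqrt{P(S)}$ is at most $4\mathcal G(2m)e^{-mu^2/4}$ (Anthony & Shawe-Taylor, 1993).

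**Lemma A.1.** *Given $T$, the input $(x,\xi)$ is independent of $V$. Moreover, $I(x;T)\le R$ and $I(V;T)\le A$.*

*Proof.* Write $X=(x,\xi)$ and fix $\omega$. A given transcript occurs exactly when two conditions hold. First, on input $X$ the program requests the listed addresses when it is fed the listed bits, and then stops. Second, $\theta$ holds those bits. This is a product event, so conditioning on it preserves the independence of $X$ and $(V,\theta)$.

Since $X$ is independent of $(\omega,\theta)$, we have $I(X;T)\le I(X;\tau\mid\omega,\theta)\le H(\tau\mid\omega,\theta)=R$. In the same way, $I(V;T)\le H(\tau\mid\omega,X)$. Given $(\omega,X)$, the strings of bits read form a prefix-free code for $\tau$. So this entropy is at most $A\log2\le A$. ∎

## B. Proof Sketch

Theorem 4.2 is proved in three steps.

**Step 1. (Few active bits imply low rank.)** A transcript carries at most $A$ nats about the $d$ rows of $V$. It can therefore describe them along only about $A/d$ directions. The features of the patches with this transcript must lie near the span of those directions (Lemma 4.1).

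**Step 2. (Low rank implies a small region.)** About $tm$ neurons are nonlinear in a ball of radius $t$. We show that they give nearly full rank to every separated set of up to about $tm$ points in the ball. A subspace of dimension $r$ is therefore close to the features only on a few balls of radius about $r/m$ (Lemma E.1). The points may depend on $W$, and a direct union bound over them loses a factor of $d$. Lemma E.2 avoids this loss by revealing the points in blocks of singular values.

**Step 3. (A small region is a description of the patch.)** The transcript and the index of a ball locate $x$. Their mutual information with $x$ is at most $R+3\lambda^2$.

## C. Proof of Lemma 4.1

Let $\Sigma_T=\mathbb E[\phi(x)\phi(x)^\top\mid T]$, with eigenvalues $\sigma_1,\dots,\sigma_m$. For a fixed matrix $V'$, define

$$\mathcal L_T(V')=\mathbb E\big[\|\sqrt d\,\hat F-V'\phi(x)\|^2\mid T\big].$$

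The output is a function of $(T,x,\xi)$, so Lemma A.1 gives $\mathbb E\,\mathcal L_T(V)\le d\epsilon^2$.

Let $V_T$ minimize the quadratic $\mathcal L_T$. Then $\mathcal L_T(V')\ge\mathrm{tr}\big((V'-V_T)\Sigma_T(V'-V_T)^\top\big)$. For $\gamma\sim\mathcal N(0,1)$, real $u$ and $s>0$, we have $\mathbb Ee^{-\sigma(\gamma-u)^2/(2s)}\le(1+\sigma/s)^{-1/2}$. Diagonalizing $\Sigma_T$ gives, for a standard Gaussian matrix $V'$,

$$\mathbb E_{V'}e^{-\mathcal L_T(V')/(2s)}\le\prod_i(1+\sigma_i/s)^{-d/2}.$$

Apply (P1) to the law of $V$ given $T$, with $f=-\mathcal L_T/(2s)$, and average over $T$:

$$A\ \ge\ I(V;T)\ \ge\ \frac d2\,\mathbb E\sum_i\log(1+\sigma_i/s)-\frac{d\epsilon^2}{2s}.$$

Put $\rho=A/d+1$ and $s=\epsilon^2/\rho$. Since $\log(1+u)\ge(\log2)\min(1,u)$, we obtain

$$\mathbb E\sum_i\min(1,\sigma_i/s)\le3\rho/\log2\le5\rho .$$

Let $U_T$ be spanned by the eigenvectors with $\sigma_i>s$. Then $\mathbb E\dim U_T\le5\rho$, and $\mathbb E\,\mathrm{dist}(\phi(x),U_T)^2=\mathbb E\sum_{\sigma_i\le s}\sigma_i\le5\rho s=5\epsilon^2$. ∎

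## D. Proofs of Theorems 4.2, 4.3, 4.5 and 4.6

For a subspace $U\subseteq\mathbb R^m$, write

$$S(U,\eta)=\{x\in S^{d-1}:\mathrm{dist}(\phi(x),U)\le\eta\}.$$

Theorems 4.2 and 4.5 are trivial for bounded $m$ once $C$ is large. In their proofs, and in Appendices E and F, we assume that $m$ exceeds a sufficiently large absolute constant.

### D.1 Proof of Theorem 4.2

Call $W$ *good* if the conclusion of Lemma E.1 holds. Let $U_T$ be given by Lemma 4.1, and put $\delta=\mathrm{dist}(\phi(x),U_T)$.

Suppose $W$ is good and $\delta\le1$. Let $\eta$ be the smallest element of $\{2^{-j}:0\le j\le3\lambda\}$ that is at least $\delta$. Fix a cover of $S(U_T,\eta)$ as in Lemma E.1, and let $\hat x$ be the center of a ball that contains $x$. In all other cases, let $\hat x=0$.

Given $T$, the vector $\hat x$ takes at most $(3\lambda+2)e^{2\lambda^2}\le e^{3\lambda^2}$ values. By Lemma A.1,

$$I(x;\hat x)\le I(x;T)+H(\hat x\mid T)\le R+3\lambda^2 .$$

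In every case,

$$\|x-\hat x\|\le\lambda^{16}\frac{\dim U_T+d}m+\lambda^3(2\delta+2m^{-2})^{2/3}+\mathbf 1\{W\text{ is not good}\}.$$

Take expectations. We have $\mathbb E\dim U_T\le5(A/d+1)$ and $\mathbb E\delta^{2/3}\le(5\epsilon^2)^{1/3}$, and $W$ is good with probability at least $1-1/m$. The theorem follows from (2). ∎

### D.2 Proof of Theorem 4.3

**The experts.** Consider any router, independent of $(W,V)$, that assigns to $x$ one of finitely many pairs $(y,t)$ with $\|y\|=1$ and $\|x-y\|\le t$. Let $\beta=C\sqrt{\log(m/\epsilon)}$. The expert of the pair $(y,t)$ computes

$$\frac1{\sqrt{md}}\Big(\sum_{|\langle w_i,y\rangle|\le\beta t}v_i\,\mathrm{ReLU}(\langle w_i,x\rangle)+Bx\Big),\qquad B=\sum_{\langle w_i,y\rangle>\beta t}v_iw_i^\top .$$

Since $Bx=B\,\mathrm{ReLU}(x)-B\,\mathrm{ReLU}(-x)$, this is a two-layer ReLU network of expected width at most $\beta tm+2d$.

Neuron $i$ is evaluated incorrectly only if $|\langle w_i,x-y\rangle|>\beta t$, and its error is then at most $|\langle w_i,x-y\rangle|$. The $v_i$ are independent and centered. So the mean squared error is at most $4\,\mathbb E[\gamma^2\mathbf 1\{|\gamma|>\beta\}]\le\epsilon^2/4$, where $\gamma\sim\mathcal N(0,1)$.

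Every fixed moment of every weight is polynomially bounded in $m$. Clipping the weights and rounding them to $C\log(m/\epsilon)$ bits therefore adds at most $\epsilon/2$ to the error. Hence

$$\frac A{md}\le C\log^{3/2}(m/\epsilon)\Big(\mathbb Et+\frac dm\Big).\tag{4}$$

**The router.** Choose $\hat x$ with $I(x;\hat x)\le R$ and $\mathbb E\|x-\hat x\|\le D_\mu(R)+1/m$. Project $\hat x$ onto the sphere, and round it to a $1/m$-net of size at most $(3m)^d$. The result $y$ satisfies

$$\mathbb E\|x-y\|\le2D_\mu(R)+3/m,\qquad I(x;y)\le\min\{R,\ d\log(3m)\}.$$

By (P4), $y$ can be computed from $x$ and a seed with conditional entropy at most $R+C\lambda$. Let $t$ be the least power of two that is at least $\max\{\|x-y\|,1/m\}$. It takes $O(\lambda)$ values, and $\mathbb Et\le4D_\mu(R)+8/m$. Now apply (4). ∎

### D.3 Proof of Theorem 4.5

Let $S_T=S(U_T,m^{-11})$ and $b_T=\min\{1,\ C\lambda(\dim U_T+k)/m\}$, so that $b_T\ge1/m$. By Lemma F.1, $\mu(S_T)\le b_T^k$ except with probability $3/m$. By Lemma 4.1 and Markov's inequality, $x\in S_T$ except with probability $5m^{-2}$.

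Apply (P1) to the law of $x$ given $T$ and the set $S_T$. With Lemma A.1, this gives

$$R+\log2\ \ge\ k\,\mathbb E\log(1/b_T)-k\lambda(3/m+5/m^2)\ \ge\ -k\log\mathbb Eb_T-k .$$

Thus $\mathbb Eb_T\ge ce^{-R/k}$. The theorem follows from $\mathbb E\dim U_T\le5(A/d+1)$. ∎

### D.4 Proof of Theorem 4.6

Fix an even integer $\ell\ge8(a+1)$. In this proof the constants may depend on $a$, and $d$ is large in terms of $a$. Lemma G.1 bounds all the moments that appear.

**Step 1. One transcript describes the whole function.** By Lemma A.1 and (P3), we can draw $y$ from $(T,x)$ and fresh randomness so that $y\sim\mu$ given $T$, and $\mathbb E\|x-y\|^2\le2R/(d-2)$. Given $T$, the pair $(\hat F,y)$ is independent of $V$. Hence $y$ is independent of $(T,V)$, and

$$g_T(y):=\mathbb E[\hat F\mid T,y]=\mathbb E[\hat F\mid T,y,V].$$

Jensen's inequality, Lemma G.1 and the Cauchy–Schwarz inequality give

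$$\|g_T(y)-F(y)\|_{L^2}\le\epsilon+\big(\mathbb E\,\Gamma_L^2\|x-y\|\big)^{1/2}\le\epsilon+C(R/d)^{1/4}.\tag{5}$$

**Step 2. A test function.** Let $y'\sim\mu$ be independent of everything else. Index all $M$ neurons by $i$. For a neuron $i$ in layer $j$, put

$$z_i=h_{j-1}(y),\qquad u_i=h_{j-1}(y)-h_{j-1}(y'),\qquad \psi_i=\|u_i\|^\ell H_\ell\big(\langle w_i,u_i\rangle/\|u_i\|\big),$$

where $H_\ell$ is the orthonormal Hermite polynomial. Let $\Xi=(dM)^{-1/2}\sum_iv_i\psi_i$.

The vector $v_i$ is centered. It is independent of the other output weights, and of the activations and the $\psi$'s of its own and earlier layers. So all cross terms vanish. We get $\mathbb E\|\Xi\|^2=M^{-1}\sum_i\mathbb E\|u_i\|^{2\ell}\le C$ and

$$\mathbb E\langle F(y),\Xi\rangle=\frac1M\sum_i\mathbb E\big[\mathrm{ReLU}(\langle w_i,z_i\rangle)\psi_i\big]=\frac{\kappa_\ell}M\sum_i\mathbb E\frac{\langle z_i,u_i\rangle^\ell}{\|z_i\|^{\ell-1}} .$$

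Here $\kappa_\ell$ is the $\ell$-th Hermite coefficient of ReLU, which is nonzero because $\ell$ is even.

The differences $h_j(y)-h_j(y')$ form a martingale in $j$. By symmetry,

$$\mathbb E\langle z_i,u_i\rangle=\tfrac12\mathbb E\|u_i\|^2\ge\tfrac12\mathbb E\|y-y'\|^2=1 .$$

By Hölder's inequality, each expectation in the last sum above is at least $(\mathbb E\|z_i\|)^{1-\ell}\ge c$. If $c_a$ is small enough, (5) therefore gives

$$|\mathbb E\langle g_T(y),\Xi\rangle|\ge c,\qquad \|g_T(y)\|_{L^2}\le C.\tag{6}$$

**Step 3. Correlation with the test function requires information.** Let $\mathcal F_j$ be generated by $\omega,V_1,\dots,V_{j-1}$. For $i$ in layer $j$, let $\bar v_i=\mathbb E[v_i\mid\mathcal F_j,\tau]$. By (P1) and the chain rule,

$$\sum_i\mathbb E\|\bar v_i\|^2\le2\sum_jI(V_j;\tau\mid\mathcal F_j)=2I(V;T)\le2A .$$

The vector $g_T(y)\psi_i$ is determined by $(\mathcal F_j,\tau,y,y')$, so we may replace each $v_i$ by $\bar v_i$ in (6). Put $Q_{ii'}=\mathbb E_{y,y'}[\psi_i\psi_{i'}]$. The Cauchy–Schwarz inequality yields

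$$c\,dM\le\sum_{i,i'}\mathbb E\big[\langle\bar v_i,\bar v_{i'}\rangle Q_{ii'}\big].\tag{7}$$

Consider first the diagonal terms. The variable $Q_{ii}$ is $\mathcal F_j$-measurable, $\mathbb EQ_{ii}^2\le C$, and $\mathbb E[\|\bar v_i\|^2\mid\mathcal F_j]\le d$. So these terms sum to at most

$$\Big(\sum_i\mathbb E\|\bar v_i\|^2\Big)^{1/2}\Big(\sum_i\mathbb E\|\bar v_i\|^2Q_{ii}^2\Big)^{1/2}\le C\sqrt{AdM}.$$

Now let $i\ne i'$, where the layer $j$ of $i'$ is not earlier than that of $i$. Mark with a tilde the quantities computed from an independent copy of $(y,y')$. Integrating over $w_{i'}$ first,

$$\mathbb EQ_{ii'}^2=\mathbb E\big[\psi_i\tilde\psi_i\langle u_{i'},\tilde u_{i'}\rangle^\ell\big]\le C\big(\mathbb E\langle u_{i'},\tilde u_{i'}\rangle^{2\ell}\big)^{1/2}.$$

Fix the network and $\tilde u_{i'}$. The map $y\mapsto\langle h_{j-1}(y),\tilde u_{i'}\rangle$ is $\frac12$-Hölder with constant $2\Gamma_{j-1}^2$. By (P3), it is within $2\Gamma_{j-1}^2\sqrt s$ of its median except with probability $Ce^{-cds^2}$. Thus $\mathbb E\langle u_{i'},\tilde u_{i'}\rangle^{2\ell}\le Cd^{-\ell/2}$, and $\|Q_{ii'}\|_{L^2}\le Cd^{-\ell/8}$.

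Since $\|\langle\bar v_i,\bar v_{i'}\rangle\|_{L^2}\le Cd$, the off-diagonal terms sum to at most $CM^2d^{1-\ell/8}\le CM$. Hence (7) gives $c\le C\sqrt{A/(dM)}+C/d$, which proves the theorem. ∎

## E. Lemmas Used to Prove Theorem 4.2

**Lemma E.1.** *With probability at least $1-1/m$ over $W$, the following holds for every $r$, every subspace $U\subseteq\mathbb R^m$ of dimension $r$, and every $\eta>0$. The set $S(U,\eta)$ can be covered by $e^{2\lambda^2}$ balls of radius*

$$t_0=\lambda^{16}(r+d)/m+\lambda^3\eta^{2/3}.$$

*Proof.* Let $K=\lceil\lambda^3(r+d)\rceil$. We prove the following claim.

*For every power of two $t\in[t_0,2]$ and every unit vector $y$, the set $S(U,\eta)\cap B(y,t)$ does not contain $K+1$ points at pairwise distances at least $t/2$.*

Given the claim, each such set is covered by $K\le m$ balls of radius $t/2$ with centers on the sphere. Start from one ball of radius $2$ and subdivide at most $2\lambda$ times. This gives the lemma.

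**The good event.** Consider a triple $(r,t,v)$, where $t$ is a power of two with $\lambda^{16}(r+d)/m\le t\le2$. If $t\le1/8$, the vector $v$ ranges over a $1/m$-net of the sphere. If $t>1/8$, we take $v=0$. There are at most $m^{4d}$ triples. Put

$$m_0=\lceil tm/\lambda^3\rceil\ge\lambda^{13}(r+d),\qquad\beta=8\sqrt\lambda .$$

Each neuron satisfies $|\langle w_i,v\rangle|\le t/\lambda^2$ with probability at least $t/(2\lambda^2)$. By Chernoff's bound, at least $m_0$ neurons do so, except with probability $m^{-20d}$. Let $\Omega$ consist of the first $m_0$ such rows of $W$. Given $Wv$, it acts on $v^\perp$ as a standard Gaussian matrix. Each of the following properties fails with probability at most $m^{-20d}$.

(a) $\|\Omega z\|\le2\sqrt{m_0}\|z\|$ for all $z\perp v$.

(b) The conclusion of Lemma E.2 holds, with $b=4\beta$, for matrices whose $K$ columns lie in $v^\perp$.

(c) For all $z\perp v$ with $1/8\le\|z\|\le4$,

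$$\frac1{m_0}\sum_i\mathrm{ReLU}((\Omega z)_i)\cos(\beta(\Omega z)_i)\le-\frac c\lambda .$$

Property (a) is the usual bound on the norm of a Gaussian matrix. For (c), put $s=\|z\|$ and let $\varphi$ be the standard normal density. Integrating by parts three times shows that each summand has mean

$$s\int_0^\infty u\varphi(u)\cos(\beta su)\,du=-\frac{\varphi(0)}{\beta^2s}+O(\beta^{-3}).$$

The summands are independent and sub-Gaussian with a constant parameter. Under (a), their average is $m^2$-Lipschitz in $z$. A union bound over an $m^{-3}$-net bounds the deviation uniformly by $C\sqrt{d\lambda/m_0}\le C\lambda^{-6}$. This proves (c).

With probability at least $1-1/m$, these properties hold for all triples.

**Proof of the claim.** Suppose that $K+1$ such points $x_a$ exist. If $t\le1/8$, choose $v$ within $1/m$ of $y$. Put $z_a=(x_a-\langle x_a,v\rangle v)/t$.

When $t\le1/8$, all the points are within $2t$ of $v$. So

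$$|\langle x_a-x_{a'},v\rangle|=\big|\big\langle x_a-x_{a'},\,v-\tfrac12(x_a+x_{a'})\big\rangle\big|\le\tfrac14\|x_a-x_{a'}\| .$$

In both ranges of $t$, it follows that $\|z_a\|\le4$ and $\|z_a-z_{a'}\|\ge1/4$. At most one $z_a$ has norm below $1/8$. Discard one point so that none does, and let $Z$ have the remaining $K$ vectors as columns. Define, entrywise,

$$\Phi=\mathrm{ReLU}(\Omega Z),\qquad\Psi=\exp(\mathrm i\beta\Omega Z).$$

By (c), $|\langle\Phi,\Psi\rangle|\ge c\,m_0K/\lambda$. We now bound the same quantity from above.

The matrix with columns $\mathrm{ReLU}(\Omega x_a)/t$ differs from $\Phi$ by at most $\lambda^{-2}$ in each entry. Since $x_a\in S(U,\eta)$, it is also within Frobenius distance $\eta\sqrt{mK}/t$ of a matrix $B$ of rank at most $r$. Using $t\ge\lambda^3\eta^{2/3}$,

$$\|\Phi-B\|_F\le\sqrt{m_0K}\big(\lambda^{-2}+\eta\lambda^{3/2}t^{-3/2}\big)\le2\lambda^{-2}\sqrt{m_0K}.$$

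Together with (a), this also gives $\|B\|_F\le C\sqrt{m_0K}$.

Let $\Pi$ be the projection onto the row space of $B$. In the notation of Lemma E.2, the off-diagonal entries of $G(\beta Z)$ are at most $e^{-\beta^2/32}=m^{-2}$, so $\|G(\beta Z)\|\le2$. By (b),

$$\frac{\|\Psi\Pi\|_F^2}{m_0}=\mathrm{tr}\big(\Pi\,\hat G(\beta Z)\big)\le2r+CK\lambda^2\sqrt{\frac{K+d}{m_0}}\le\frac{CK}{\lambda^3}.$$

Therefore

$$|\langle\Phi,\Psi\rangle|\le\|\Phi-B\|_F\|\Psi\|_F+\|B\|_F\|\Psi\Pi\|_F\le Cm_0K\lambda^{-3/2}.$$

For large $m$, this contradicts the lower bound. ∎

**Lemma E.2 (Uniform trace-norm bound for Fourier features).** *Let $\Omega\in\mathbb R^{m_0\times d}$ be standard Gaussian, and let $1\le K,m_0,b\le m$. For $Z\in\mathbb R^{d\times K}$ with columns $z_a$, let $\Psi(Z)=\exp(\mathrm i\Omega Z)$ entrywise, and put*

$$\hat G(Z)=\frac{\Psi(Z)^*\Psi(Z)}{m_0},\qquad G(Z)_{aa'}=e^{-\|z_a-z_{a'}\|^2/2}.$$

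*With probability at least $1-m^{-20d}$, every $Z$ with $\|Z\|_F\le b\sqrt K$ satisfies*

$$\|\hat G(Z)-G(Z)\|_*\le C\,bK\lambda^{3/2}\sqrt{\frac{K+d}{m_0}} .$$

*Proof.* We start with two observations. For any matrix $X$, both $X\circ\hat G(Z)$ and $X\circ G(Z)$ are averages of matrices $\Delta^*X\Delta$ with $\Delta$ diagonal and unitary. So these entrywise multiplications do not increase the trace norm. Also, if $\Psi$ and $\Psi'$ have entries of modulus one, then

$$\frac1{m_0}\|\Psi^*\Psi-\Psi'^*\Psi'\|_*\le2\sqrt{K/m_0}\,\|\Psi-\Psi'\|_F.\tag{8}$$

**One increment.** For $Y,Y'\in\mathbb R^{d\times K}$ with $Y^\top Y'=0$, define

$$\mathcal E(Y,Y')=\hat G(Y+Y')-\hat G(Y)\circ G(Y').$$

The matrices $\Omega Y$ and $\Omega Y'$ are independent. Condition on $\Omega Y$, and represent $\Omega Y'$ as $\Omega'Y'$ with a fresh Gaussian matrix $\Omega'$. Each entry of $\mathcal E$ then has mean zero and variance at most $1/m_0$. Hence $\mathbb E\|\mathcal E\|_*\le\sqrt K\,\mathbb E\|\mathcal E\|_F\le K^{3/2}/\sqrt{m_0}$. By (8), $\|\mathcal E\|_*$ is Lipschitz in $\Omega'$ with constant $2\sqrt{K/m_0}\,\|Y'\|$. So (P2) gives

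$$\mathbb P\Big[\|\mathcal E(Y,Y')\|_*>\frac{K^{3/2}+2u\sqrt K\,\|Y'\|}{\sqrt{m_0}}\Big]\le e^{-u^2/2}.\tag{9}$$

**All increments of one rank.** For $0\le j\le\log_2K$, let $\mathcal P_j$ be the set of pairs $(Y,Y')$ such that:

- $Y^\top Y'=0$;
- both matrices have rank at most $2^j$ and Frobenius norm at most $b\sqrt K$;
- $\|Y'\|\le b\sqrt{K/2^j}$.

Each of the two matrices is a product of a $d\times2^j$ matrix and a $2^j\times K$ matrix, with entries bounded by $m^2$. So $\mathcal P_j$ contains an $m^{-4}$-net of size at most $\exp(C2^j(K+d)\lambda)$.

Apply (9) on this net with $u^2=C'2^j(K+d)\lambda$, where $C'$ is a large constant. The factor $2^j$ cancels in the product $u\|Y'\|$. Except with probability $m^{-21d}$, we also have $\|\Omega\|\le m$. The two observations, together with $G=\mathbb E\hat G$, then show that $\mathcal E$ is $Cm^2$-Lipschitz in $(Y,Y')$. Thus, with probability at least $1-m^{-20d}$,

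$$\sup_j\ \sup_{\mathcal P_j}\|\mathcal E(Y,Y')\|_*\le CbK\sqrt{(K+d)\lambda/m_0}.\tag{10}$$

**Summation.** Given $Z$, order its singular values decreasingly. Let $Z_j$ be the part of its singular value decomposition with indices in $[2^j,2^{j+1})$. Write $Z_{<j}$, $Z_{\ge j}$ and $Z_{>j}$ for the corresponding sums of blocks. The $2^j$-th singular value is at most $\|Z\|_F/2^{j/2}$, so $(Z_{<j},Z_j)\in\mathcal P_j$.

The blocks have orthogonal column spaces, so $G(Z_{\ge j})=G(Z_j)\circ G(Z_{>j})$. The sequence $\hat G(Z_{<j})\circ G(Z_{\ge j})$ starts at $G(Z)$ and ends at $\hat G(Z)$. Telescoping it gives

$$\hat G(Z)-G(Z)=\sum_j\mathcal E(Z_{<j},Z_j)\circ G(Z_{>j}).$$

There are $O(\lambda)$ terms. By the first observation, each has trace norm at most the bound in (10). ∎

## F. Lemma Used to Prove Theorem 4.5

**Lemma F.1.** *Let $\mu$ be uniform on a great sphere of dimension $k$. With probability at least $1-3/m$, every subspace $U\subseteq\mathbb R^m$, of any dimension $r$, satisfies*

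$$\mu\big(S(U,m^{-11})\big)\le\big(C\lambda(r+k)/m\big)^k .$$

*Proof.* We work in $\mathbb R^{k+1}$ and may assume $m\ge Ck\lambda$. Put $\sigma=m^{-5}$. We use two properties of $W$.

(a) *Any $4k$ rows of $W$ have least singular value at least $\sigma$.* It suffices to consider $2(k+1)$ rows. For fixed rows $W_I$ and a fixed unit vector $u$, we have $\mathbb P[\|W_Iu\|\le2\sigma]\le(2\sigma)^{2(k+1)}$. Take a union bound over $I$ and over a $(\sigma/m)$-net. On the event $\|W\|\le m$, the failure probability is at most $(12m^3\sigma)^{k+1}\le1/m$.

(b) *Any two unit vectors at distance at least $Ck\lambda/m$ get different signs from at least $4k$ neurons.* One neuron separates them with probability equal to their angle divided by $\pi$. The sets of separating neurons form a class with growth function $m^{O(k)}$. So (P5) gives (b) except with probability $1/m$.

Choose a basis matrix of $U$, and let $I$ index an $r\times r$ minor of largest absolute value. By Cramer's rule, there is a matrix $B$ with entries in $[-1,1]$ such that $u=Bu_I$ for all $u\in U$. Each $x\in S(U,m^{-11})$ then satisfies

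$$\|\mathrm{ReLU}(Wx)-B\,\mathrm{ReLU}(W_Ix)\|\le(1+m)\sqrt m\,m^{-11}\le m^{-9}.$$

The neurons in $I$ cut the sphere into at most $(C(r+k)/k)^k$ regions, and $B\,\mathrm{ReLU}(W_Ix)$ is linear on each. It therefore suffices to show that every matrix $J$ satisfies

$$\mu\{x:\|\mathrm{ReLU}(Wx)-Jx\|\le m^{-9}\}\le(Ck\lambda/m)^k.\tag{11}$$

All $m$ neurons cut the sphere into at most $(Cm)^k$ cells. On each cell, $\mathrm{ReLU}(Wx)=\Delta Wx$ for a diagonal $0/1$ matrix $\Delta$. Call the cell *flat* if more than $(k+1)/2$ singular values of $\Delta W-J$ are below $\sigma/2$.

For two flat cells, the corresponding singular subspaces intersect. So $\|(\Delta-\Delta')Wu\|<\sigma$ for some unit vector $u$. By (a), the two cells differ in fewer than $4k$ signs. By (b), the union of the flat cells has diameter at most $Ck\lambda/m$, and hence measure at most $(Ck\lambda/m)^k$.

On any other cell, the condition in (11) forces a fixed projection of $x$, of rank at least $(k+1)/2$, to have norm at most $2m^{-4}$. This has probability at most $(Cm^{-4})^{k/2}$. Summing over the cells gives $(C/m)^k$, which proves (11). ∎

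## G. Lemma Used to Prove Theorem 4.6

**Lemma G.1.** *For the network (3), all $j\le L$ and all $x,x'\in\mathbb R^d$,*

$$\|h_j(x)-h_j(x')\|_{L^{8d}}\le C\|x-x'\| .$$

*Moreover, let $\Gamma_j$ be the supremum of $\|h_j(x)-h_j(x')\|/\|x-x'\|^{1/2}$ over distinct unit vectors. Then $\|\Gamma_j\|_{L^{8d}}\le C$.*

*Proof.* Let $u=h_{j-1}(x)-h_{j-1}(x')$, and condition on the earlier layers and on $W_j$. The next difference has the law of $u+\rho\|u\|\gamma/\sqrt d$, where $\gamma\sim\mathcal N(0,I_d)$ and $\rho^2\le\|W_ju\|^2/(M\|u\|^2)$. After a rotation, the squared norm is multiplied by

$$1+2\rho\gamma_1/\sqrt d+\rho^2\|\gamma\|^2/d .$$

Let $q=4d$. Gaussian hypercontractivity gives $\|1+s\gamma_1\|_{L^q}\le1+qs^2/2$, and the chi-square moment formula gives $\|\chi^2_k\|_{L^q}\le k+2q$. So the multiplier has $L^q$ norm at most $1+17\rho^2$. Now integrate over $W_j$. Since $\rho^2$ is bounded by a $\chi^2_m/M$ variable and $m\ge d$, the norm is at most $1+153/L$. Multiplying over the layers proves the first claim. Taking $x'=0$ also bounds the moments of $h_j(x)$.

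For the second claim, take $2^{-i}$-nets $\mathcal N_i$ of the sphere, of size at most $(3\cdot2^i)^d$. Let $X_i$ be the largest increment of $h_j$ over pairs in $\mathcal N_i\cup\mathcal N_{i+1}$ at distance at most $4\cdot2^{-i}$. There are at most $(C2^i)^{2d}$ pairs, so $\|X_i\|_{L^{8d}}\le C2^{i/4}2^{-i}$. Chaining gives $\Gamma_j\le C\sum_{i\ge0}2^{i/2}X_i$, and this sum has bounded $L^{8d}$ norm. ∎

## H. Details of the Results in Table 1

We use the following form of Shannon's lower bound:

$$\text{if }\mu(B(y,t))\le(t/t_*)^k\text{ for all }y,t,\quad\text{then}\quad D_\mu(R)\ge t_*e^{-1-R/k}.\tag{12}$$

To prove it, let $I(x;\hat x)\le R$ and $D>\mathbb E\|x-\hat x\|$. For every $y$, we have $\mathbb E_\mu e^{-k\|x-y\|/D}\le k!\,(D/(kt_*))^k\le(D/t_*)^k$. Applying (P1) given $\hat x$ yields $R\ge-k+k\log(t_*/D)$.

**Sphere.** Here (12) holds with $t_*=c$. Theorem 4.2 gives the lower bound when $k\ge\lambda^2$, and Theorem 4.5 gives it when $\epsilon\le m^{-12}$. For the upper bound, round the $k+1$ coordinates to a grid of step $t/\sqrt{k+1}$. At most $(C/t)^k$ grid cells meet the sphere. Apply (4) with $t=Ce^{-R/k}$, and use a single expert if this value exceeds $1$.

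**Power law.** Let $x=(1,u)/\|(1,u)\|$, where $u_1,\dots,u_{d-1}$ are independent and $u_i$ is uniform on $[-i^{-\alpha},i^{-\alpha}]$. The map $u\mapsto x$ is bi-Lipschitz, with constants that depend only on $\alpha$.

The first $k$ coordinates of $u$ have density at most $k^{\alpha k}$. So (12) holds with $t_*=ck^{1/2-\alpha}$. Take $k=\lceil R\rceil$ and apply Theorem 4.2. Conversely, round the first $k$ coordinates to step $k^{-\alpha}$ and ignore the others. This uses $\prod_{i\le k}C(k/i)^\alpha\le e^{Ck}$ cells of radius $Ck^{1/2-\alpha}$. Apply (4) with $k=\lfloor R/C\rfloor$, and use a single expert if $k=0$.

**Informative and background patches.** With probability $l/n$, the patch is uniform on $S^{d-1}$. Otherwise it lies within distance $l/n$ of one of $p$ fixed unit vectors.

For the upper bound, use one expert with $t=l/n$ for each pattern and one expert with $t=2$ for all other patches. Then $\mathbb Et\le3l/n$ in (4). For the lower bound, note that $R+3\lambda^2\le4ld/n$. Conditional on the patch being drawn from the isotropic component, the mutual information is then at most $4d$, and (12) shows that the conditional distortion is at least $c$. Hence $D_\mu(R+3\lambda^2)\ge cl/n$, and Theorem 4.2 applies.

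**Sharpness of Theorem 4.2.** On the sphere, take $\beta=0$ in Appendix D.2, so that the experts are linear and $A=\tilde O(d^2)$. A neuron is wrong with probability $O(t)$, and its conditional mean squared error is $O(t^2)$. The error is therefore $O(t^{3/2})$. For $k\ge\lambda^2$, the distortion $D_\mu(R+3\lambda^2)$ is of order $t$. So the exponent $2/3$ cannot be increased.

Finally, let $m=d^2$ and let $\mu$ be uniform on an orthonormal basis. Reading a full table of the $d$ outputs gives $R=0$, $A=\tilde O(d^2)$ and error at most $1/m$. Yet $D_\mu(\frac12\log d)\ge c$ for large $d$, by Fano's inequality. So the shift of $R$ cannot be $o(\log m)$.
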